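# Three Actions in the Plane: Tight Regret Bounds for Vector Outcomes with Interval Excuse Blocks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the model of Azar, Feige, Feldman and Tennenholtz, a player picks one of $m$ actions in each of $T$ rounds, collects a $d$-dimensional outcome, and is paid a Lipschitz quasiconcave function of the average outcome. With interval excuse blocks, the benchmark is the value of the best action on the worst interval. They proved that regret $\Omega(T^{3/4})$ is unavoidable when $m$ and $d$ grow with $T$, and asked what happens when these parameters are constant.

We show that three actions and two dimensions already force this regret, and that neither number can be lowered. More generally, for $2\le m\le 2^T$ and every $d$, we determine the minimax expected regret under full information up to absolute constants. It is $\Theta(T^{3/4}(\log m)^{1/4})$ for $m\ge3$ and $d\ge2$. With two actions and $2\le d\le\sqrt T$, it is $\Theta(\sqrt{dT\log(2T/d^2)})$.

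**Keywords:** vector outcome; excuse block; approachability; lower bound

## 1. INTRODUCTION

The following problem was introduced by Azar, Feige, Feldman and Tennenholtz [1]. An *input* assigns to each action $i\le m$ and round $t\le T$ an *outcome* $O_{i,t}\in\mathbb R^d$ of Euclidean norm $|O_{i,t}|\le1$. The input is fixed in advance. In each round the player chooses an action, possibly at random, and then sees all outcomes of that round. If $P$ is the sum of the outcomes of the chosen actions, the player's value is $f(P/T)$.

The player knows $T$ and $f$. The function $f$ is *admissible*: on the unit ball it is quasiconcave, 1-Lipschitz, and takes values in $[-1,1]$. Another Lipschitz constant would simply multiply our upper bounds.

For a concrete case, think of a plant that has three rules for scheduling production of two goods. The outcome of a rule on a given day is the deviation of production from demand, and $f(v)=-|v|$. Suppose that over every stretch of consecutive days, one of the three rules would have met total demand for both goods exactly. One might expect that so strong a promise lets the plant keep its total deviation near $\sqrt T$. We show that the best possible guarantee is of order $T^{3/4}$.

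### 1.1 Interval excuse blocks

In general the player cannot compete with the best single action [1]. The remedy proposed in [1] is to excuse poor performance whenever some block of rounds has no good action. We allow every interval $I$ to be an excuse block, so the benchmark is
$$g=\min_I\ \max_i\ f\Big(\frac1{|I|}\sum_{t\in I}O_{i,t}\Big).$$
The *regret* is $T(g-f(P/T))$. The player is not told $g$. Define
$$R(T,m,d)=\sup_f\ \inf_{\text{strategy}}\ \sup_{\text{input}}\ \mathbb E[\text{regret}].$$
We write $R^{\rm mix}$ when the maximum in $g$ ranges over fixed mixtures of actions. Clearly $R\le R^{\rm mix}$.

The algorithm of [1] has regret $\tilde O(T^{3/4})$. The matching lower bounds in [1], for intervals and for binary tree blocks, use on the order of $\sqrt T$ dimensions and a growing number of actions. The first open question in [1] is whether these lower bounds survive when the dimension, the number of actions, or both are constant.

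### 1.2 From one dimension to two

Two informal examples explain our construction. Call the sum of an action's outcomes so far its *position*.

**Example 1.** There are three actions with scalar outcomes. When all positions are zero, a random action receives outcome $1$. Its position then follows a fair random walk until it returns to zero, while the other actions receive nothing. At any two times, some action is at zero at both. Thus every interval has an action whose outcomes sum to zero.

Each departure from zero adds $1/3$ to the player's expected sum, and the other rounds add nothing. But there are only about $\sqrt T$ departures, because a walk at height $h$ needs about $h^2$ rounds to reach $0$ or $2h$.

**Example 2.** A second coordinate lets us skip the long walks. Give that coordinate a price $u$, measured in units of the original coordinate. Over about $H$ rounds the displaced action buys $H$ units at this price. The price then moves by $\pm h/H$, and the action sells everything. Its height is now $0$ or $2h$.

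If the price is a martingale, joining any part of this trade gains the player nothing in expectation. The bet uses about $H$ of the $T$ rounds. It also uses $(h/H)^2$ of the constant total variance available to a bounded price.

We shall walk below height $T^{1/4}$ and bet above it. This raises the number of departures to order $T^{3/4}$, and still only one action is displaced at a time.

### 1.3 Main theorems

All implied constants in this paper are absolute.

**THEOREM 1.** *For $d\ge2$ and $3\le m\le2^T$, both $R(T,m,d)$ and $R^{\rm mix}(T,m,d)$ are $\Theta(T^{3/4}(\log m)^{1/4})$. The lower bound holds with $d=2$ and $f(v)=-|v|$, on inputs in which every interval has an action whose outcomes sum to zero.*

On these inputs the benchmark is $0$ for every nonempty collection of intervals. Hence one construction with $m=3$ and $d=2$ gives the $\Omega(T^{3/4})$ bound for all four collections in Section 3 of [1]: small intervals, binary trees, sliding windows, and all intervals.

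With two actions the bound of [1] can be improved.

**THEOREM 2.** *For $2\le d\le\sqrt T$,*
$$R(T,2,d)=\Theta\Big(\sqrt{dT\log(2T/d^2)}\Big).$$
*For $d>\sqrt T$, $R(T,2,d)=\Theta(T^{3/4})$.*

Thus in any fixed dimension $d\ge2$, a third action raises the regret from $\Theta(\sqrt{T\log T})$ to $\Theta(T^{3/4})$. The improved upper bound in Theorem 2 is proved only for comparison with single actions.

The scalar case completes the classification. Its upper bound is essentially Proposition 1 of [1] and the remark after its proof. Appendix A gives a short argument.

**PROPOSITION 1.** *For $2\le m\le 2^T$, $R(T,m,1)=\Theta(\sqrt{T\log m})$.*

Section 5 also gives a high probability lower bound, in dimension growing with $T$.

### 1.4 Related work

The algorithm of [1] runs Blackwell's approachability argument [3] on blocks of rounds. Mannor, Perchet and Stoltz [11] obtain the same exponent for more general targets. Like Bernstein and Shimkin [2], they steer toward the outcomes of hindsight responses. The upper bound in Theorem 1 is their method with a tuned block length. Our contributions are the lower bounds and the algorithm for two actions.

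Several later papers study neighboring benchmarks. Kesselheim and Singla [9] give competitive ratios for vector costs against the best fixed mixture. Liakopoulos et al. [10] compare with one action that is feasible on all windows of a given length. Marinov et al. [12] obtain total error $O(T^{2/3})$ for opportunistic approachability, whose target accounts for the whole convex hull of the opponent's moves. Zhang et al. [15] characterize approachability against opponents constrained on windows of a fixed length. To our knowledge, none of this work settles the question of [1].

Some ingredients of our proofs are familiar. Random walks are the standard source of lower bounds for experts [5]. Braverman et al. [4] value unspent budget at a martingale exchange rate in a lower bound for budget pacing, and our prices play the same role. A single bet resembles Example 2 of [1]. The new step is to use bets at all scales to shorten the excursions of a walk while preserving a perfect action on every interval. Our algorithm for two actions uses exponential weights over a continuum, as in Cover [6], and cuts in the spirit of Grünbaum's inequality [7].

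## 2. THREE OR MORE ACTIONS

### 2.1 Walks and prices

All our lower bounds use the following process. A *walk* with $q\in\{2,3\}$ labels has an integer *height* $h\ge0$ and a label called the *victim*.

- If $h=0$, the next round is a *toll*. The victim is redrawn uniformly, and $h$ becomes $1$.
- Otherwise, $h$ changes by $\pm1$ with equal probabilities.

The victim's outcome is the change in height times the last unit vector $e_d$. Other labels receive zero. Every label therefore has conditional expected outcome $e_d/q$ in a toll, and zero otherwise.

Both $h^2$ minus the number of rounds and $h$ minus the number of tolls are martingales. So a walk from height $h_0<r$ to height $r$ takes at most $r^2$ rounds in expectation, and has $r-h_0$ tolls in expectation. After each toll it reaches $r$ before $0$ with probability $1/r$. Its number of tolls is thus dominated by a geometric variable of mean $r$, and has $L^2$ norm at most $\sqrt2\,r$.

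Our random inputs are independent of the player's coins. Let $\mathcal F_t$ denote the history of the generating process through round $t$.

**LEMMA 1.** *Let $\theta$ be a random vector generated along with the input. Suppose that for every action $i$, the quantity $\mathbb E[\langle\theta,O_{i,t}\rangle\mid\mathcal F_{t-1}]$ is at least $1/3$ in tolls and is zero in other rounds. Suppose also that the regret is always at least $\langle\theta,P\rangle/\sqrt2$. Then every strategy has expected regret at least one fifth of the expected number of tolls.*

PROOF. Fix the player's coins. The action in round $t$ is then $\mathcal F_{t-1}$-measurable, so the hypothesis applies to it. Sum over rounds and use $3\sqrt2<5$. □

We first define an ideal process and then halt it if it would exceed a resource limit. After it ends or is halted, all outcomes are zero and all prices stay fixed. Suppose the ideal process has $N$ tolls and is cut short with probability $p$. By Cauchy–Schwarz, the expected number of actual tolls is at least
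$$\mathbb EN-\sqrt p\,\|N\|_{L^2}.\tag{1}$$
We may always assume that $T$ exceeds a large constant, since a single toll gives constant expected regret.

### 2.2 The lower bound in Theorem 1

PROOF. Set
$$k=\min\{\lfloor\log_3m\rfloor,\lfloor T/2^{20}\rfloor\},\qquad r=\lfloor(T/k)^{1/4}\rfloor,\qquad n=\lfloor r^2/1000\rfloor.$$
Then $k=\Theta(\log m)$, $r\ge32$ and $n=\Theta(r^2)$. The actions are the strings $\sigma\in\{1,2,3\}^k$, and any remaining actions are duplicates. The case $k=1$ contains the main idea.

The first coordinate has price $u$, initially $0$, and the second has price $1$. The ideal process consists of $n$ cycles. Each begins and ends with all positions at zero, and has two phases.

*Walking.* For $j=1,\dots,k$, run a walk with three labels from height $0$ to height $r$. During walk $j$, action $\sigma$ receives the outcomes of label $\sigma_j$. Let $c_j$ be the final victim, and put $w_\sigma=|\{j:\sigma_j=c_j\}|/k$. Action $\sigma$ is now at position $w_\sigma(0,kr)$.

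*Betting.* At level $\ell=0,1,\dots$, the positions are $w_\sigma(0,2^\ell kr)$. Put
$$H_\ell=\lceil(7/4)^\ell kr^2\rceil,\qquad \delta_\ell=\frac{2^{\ell+1}kr}{H_\ell}\le\frac{2(8/7)^\ell}{r}.$$
The bet at level $\ell$ has three steps.

1. For $H_\ell$ rounds, action $\sigma$ receives $w_\sigma(1,-u)/2$.
2. In one round with zero outcomes, the price moves to $u'=u\pm\delta_\ell$, with a fair sign.
3. For $H_\ell$ rounds, action $\sigma$ receives $w_\sigma(-1,u')/2$.

The net displacement is $\pm w_\sigma(0,2^\ell kr)$. If the price fell, all positions are zero and the cycle ends. Otherwise the cycle continues at level $\ell+1$.

We halt after $T$ rounds, or just before a price move for which $|u|+\delta_\ell>1$. In the resulting input $|u|\le1$ throughout, so every outcome has norm at most $1$.

*Every interval has an action with sum zero.* At each time there is a string $c$ such that all actions differing from $c$ in every entry have position zero. It lists the current victims in this cycle, with arbitrary entries for walks that have not begun. Given the strings $c,c'$ at the two ends of an interval, choose $\sigma_j\notin\{c_j,c'_j\}$ for every $j$. Action $\sigma$ has position zero at both ends. Hence $g=0$, and the regret is $|P|$.

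*Lemma 1 applies.* Let $\theta=(u_T,1)$, where $u_t$ is the price after round $t$. Then $|\theta|\le\sqrt2$. Since the price is a martingale,
$$\mathbb E[\langle\theta,O_{\sigma,t}\rangle\mid\mathcal F_t]=\langle(u_t,1),O_{\sigma,t}\rangle.$$
The right side is zero throughout a bet. During a walk it is the second coordinate of the outcome, whose conditional mean is $1/3$ in tolls and zero otherwise.

*Halting is unlikely.* An ideal cycle reaches level $\ell$ with probability $2^{-\ell}$. Its expected length is at most
$$kr^2+\sum_{\ell\ge0}2^{-\ell}\cdot5(7/4)^\ell kr^2=41kr^2.$$
Its expected sum of squared price moves is at most
$$\frac4{r^2}\sum_{\ell\ge0}(32/49)^\ell\le\frac{12}{r^2}.$$
If the ideal price stays in $[-1/3,1/3]$, every move has size at most $2/3$, and the price rule never halts the process. Markov's inequality and the $L^2$ maximal inequality for martingales give
$$p\le\frac{41nkr^2}{T}+\frac{9\cdot12n}{r^2}\le0.149.$$

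Finally, $\mathbb EN=nkr$ and $\|N\|_{L^2}\le\sqrt2\,nkr$. By (1), at least $0.45\,nkr$ tolls occur in expectation. The expected regret is therefore $\Omega(kr^3)=\Omega(T^{3/4}k^{1/4})$. □

### 2.3 The upper bound in Theorem 1

All our algorithms are deterministic and *fractional*: they choose a mixture of actions and collect its mean outcome. Sampling the actions independently from these mixtures changes $P$ by at most $\sqrt T$ in expected norm. This does not affect any of our bounds.

For scalar losses in $[-1,1]$, exponential weights tuned for $B$ rounds has regret at most $\sqrt{2B\ln m}$ at every time up to $B$ [5, Theorem 2.2].

PROOF (following [11]). Split the rounds into $n=\lceil T/B\rceil$ blocks of length at most $B=\lceil\sqrt{T\ln m}\rceil$, and let $\rho=\sqrt{2B\ln m}$. Let $p_j$ be the player's total in block $j$. Let $q_j$ be the total of the mixture with highest value on that block. Put $E_j=\sum_{i\le j}(p_i-q_i)$.

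In block $j+1$, run exponential weights on the losses $\langle E_j/|E_j|,O_{i,t}\rangle$, playing arbitrarily if $E_j=0$. Then
$$|E_{j+1}|^2\le|E_j|^2+2\rho|E_j|+4B^2.$$
Induction gives $|E_j|\le j\rho+2B\sqrt j$, so $|E_n|=O(T^{3/4}(\log m)^{1/4})$. By quasiconcavity, $f(\sum_jq_j/T)$ is at least the mixed benchmark. The regret is thus at most $|E_n|$. □

## 3. A LOWER BOUND FOR TWO ACTIONS

With two actions, different actions may be displaced at the two ends of an interval. We therefore take $f(v)=-|v_+|$, where $v_+$ is the coordinatewise positive part. We keep all positions in the nonnegative orthant, with at least one of them at zero. The action that is at zero at the end of an interval then has a nonpositive total on it. Hence $g=0$, and the regret is $|P_+|$.

Prices must now be nonnegative, which limits how often a coordinate can be reused. The last coordinate has price $1$. Any other coordinate receives a price when it is *opened*, and has zero outcomes until then.

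Suppose the victim is at $he_d$, and coordinate $j$ is open with price $0<u\le h$. A *bet with stake $h$* proceeds as follows.

1. The victim moves to $(h/u)e_j$ in $\lceil2h/u\rceil$ equal steps.
2. In one round with zero outcomes, the price changes to a random $u'\ge0$ of mean $u$.
3. The victim moves to $(hu'/u)e_d$ in $\lceil2h/u\rceil$ equal steps.

The other action receives zero. The bet lasts at most $7h/u$ rounds, and every outcome is orthogonal to the current price vector. If $u,u'\le1$, all outcomes have norm at most $1$.

Given parameters $r$ and $\delta$, *clearing* means repeating the following until the height is zero. At height $2^\ell r$, open a new coordinate at price $u=(8/7)^\ell\delta$, and bet with $u'\in\{0,2u\}$. This level-$\ell$ bet lasts at most $7(7/4)^\ell r/\delta$ rounds.

PROOF OF THE LOWER BOUND IN THEOREM 2. Extra coordinates can be left unused, so assume $2\le d\le\sqrt T$. For a small constant $c>0$, set
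$$J=\lceil\log_2(2\sqrt T/d)\rceil,\qquad \delta=\frac c{\sqrt d},\qquad r=\Big\lfloor c^2\sqrt{\frac{T}{dJ}}\Big\rfloor,\qquad n=\lceil cd\rceil.$$
Since $dJ=O(\sqrt T)$, we have $r\ge1$ for large $T$.

The ideal process has $n$ cycles. A cycle starts at height zero and opens a coordinate at price $\delta$. It then runs stages $j=0,\dots,J-1$. In stage $j$, this coordinate has price $u=2^{-j}\delta$. We walk, with the two actions as labels, until the height is $2r$. We then bet on this coordinate with $u'\in\{u/2,2\delta\}$.

- If the price falls, the height becomes $r$ and the next stage begins.
- If it rises, the height becomes $2^{j+2}r$ and the remaining stages are skipped. This has probability $(u/2)/(2\delta-u/2)\le2^{-j}/3$.

Every cycle except the last ends with clearing.

Call the square of twice the opening price the *charge* of a coordinate. We halt after $T$ rounds. We also halt before an opening if no coordinate is left, or if the total charge would exceed $1$.

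No price exceeds twice its opening value. So all prices are at most $1$, and the final price vector $\theta$, with zeros for unopened coordinates, satisfies $\theta\ge0$ and $|\theta|\le\sqrt2$. In particular, $|P_+|\ge\langle\theta,P\rangle/\sqrt2$. Each price is a martingale from its opening onward, so Lemma 1 applies as in Section 2.2.

In an ideal cycle, clearing starts at level $\ell$ with probability at most $2\cdot2^{-\ell}$. It therefore includes a level-$\ell$ bet with probability at most $2(\ell+1)2^{-\ell}$. Summing over levels, a cycle has in expectation $O(1)$ openings, charge $O(\delta^2)$, and length $O(Jr^2+2^Jr/\delta)$.

Now use $n\le d$ and $2^J\le4\sqrt T/d$. With implied constants independent of $c$:

- the expected total length is $O(cT)$;
- the expected total charge is $O(c^2)$;
- the first $n-1$ cycles open $O(cd)$ coordinates in expectation.

The coordinates run out only if the first $n-1$ cycles open at least $d-1\ge d/2$ of them. By Markov's inequality, the process is cut short with probability $O(c)$. Fix $c$ so that this is at most $1/400$.

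Each of the $nJ$ stages of the ideal process takes place with probability at least $1-\sum_j2^{-j}/3\ge1/3$. When it does, it has at least $r$ tolls in expectation. Thus $\mathbb EN\ge nJr/3$, while $\|N\|_{L^2}\le3nJr$. By (1) and Lemma 1, the expected regret is $\Omega(nJr)=\Omega(\sqrt{dTJ})$, as required. □

## 4. AN ALGORITHM FOR TWO ACTIONS

For $d>\sqrt T$, the upper bound in Theorem 2 follows from Section 2.3, whose argument also covers $m=2$. For smaller $d$ the proof has two steps. We first solve, with no dependence on dimension, the case where the good interval totals lie in a cone well inside a halfspace. We then reduce to this case by repeatedly changing the Euclidean structure.

### 4.1 Totals in a narrow cone

**LEMMA 2.** *In a Euclidean space, let $\mathcal C$ be a closed convex cone and $\Theta$ a closed ball of radius $1$. Suppose that $|\theta|\le A$ and $\langle\theta,v\rangle\ge|v|$ for all $\theta\in\Theta$ and $v\in\mathcal C$. For every integer $D\ge1$ there is a fractional strategy for two actions, with outcomes of norm at most $1$, that has the following property.*

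*If $t\le D^2$, and every interval within the first $t$ rounds has an action whose total lies in $\mathcal C$, then the player's sum $S$ after $t$ rounds satisfies $\langle\theta,S\rangle\ge-LD$ for all $\theta\in\Theta$. The constant $L$ depends only on $A$.*

The strategy tracks a smoothed maximum of the two actions' totals. The difficulty is that the totals may be far apart although neither is clearly better. We show that in this case the next change of leader comes with a large gain, which pays for a restart.

PROOF. Let $\theta_0$ be the center of $\Theta$, and put $\kappa=(A+1)(A+2)+1$. The strategy designates one action as the *leader* and keeps a number $M\ge D$, initially $D$. Let $X$ and $Y$ be the totals of the leader and the other action since the last restart, and let $W=Y-X$. Between rounds we maintain two invariants:

(a) $X\in\mathcal C$.

(b) Either $|W|\le\kappa M$, or $\langle\theta,W\rangle\le-D$ for all $\theta\in\Theta$.

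Define
$$\Psi(\theta)=\max_{0\le p\le1}\Big[(1-p)\langle\theta,X\rangle+p\langle\theta,Y\rangle+Dp-\frac{M^2p^2}D\Big],$$
$$\Phi(\theta)=\langle\theta,S\rangle-\Psi(\theta)+\kappa^2D|\theta-\theta_0|^2.$$
We can write $\Psi(\theta)=\langle\theta,X\rangle+\psi(\langle\theta,W\rangle+D)$, where $\psi(z)=\max_{0\le p\le1}(pz-M^2p^2/D)$. The function $\psi$ vanishes for $z\le0$. Its derivative is the maximizing $p$, and is $D/(2M^2)$-Lipschitz.

Let $p(\theta)=\psi'(\langle\theta,W\rangle+D)$. In either case of (b), $p(\cdot)$ is $\kappa/2$-Lipschitz on $\Theta$, and $\nabla\Psi$ is $\kappa^2D/2$-Lipschitz there. So $\Phi$ is $D$-strongly convex on $\Theta$, and its minimizer $\theta^*$ over $\Theta$ satisfies
$$\Phi(\theta)\ge\Phi(\theta^*)+\tfrac D2|\theta-\theta^*|^2.\tag2$$

*Playing a round.* Put weight $p(\theta^*)$ on the action that is not the leader. Let $w$ be the change in $W$, so that $|\langle\theta,w\rangle|\le2A$. The change in $\Phi(\theta)$ is at least
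$$(p(\theta^*)-p(\theta))\langle\theta,w\rangle-\frac D{4M^2}\langle\theta,w\rangle^2\ \ge\ -\kappa A|\theta-\theta^*|-\frac{A^2}D.$$
By (2), $\min_\Theta\Phi$ falls by at most $\kappa^2A^2/D$.

*Restoring the invariants.* After the round, apply these rules in order.

1. If $X\notin\mathcal C$, then $Y\in\mathcal C$ by hypothesis. In that case, exchange the roles of the actions if $M=D$. If instead $M>D$, restart by setting $X=Y=0$ and $M=D$. The sum $S$ is never reset.
2. If (b) fails, raise $M$ to $|W|/\kappa$.

We claim that neither rule increases $\Psi$ anywhere on $\Theta$. This is clear for raising $M$. When $M=D$, the last two terms in the definition of $\Psi$ sum to $Dp(1-p)$, so an exchange leaves $\Psi$ unchanged.

Consider a restart. Let $X',Y',W'$ be the values when $M$ was last raised. There has been no exchange or restart since then. We have $X'\in\mathcal C$ and $|W'|=\kappa M$, and $\langle\theta',W'\rangle>-D$ for some $\theta'\in\Theta$.

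Since $X'\in\mathcal C$ and $X\notin\mathcal C$, we have $X-X'\notin\mathcal C$. There is only one other action, so the hypothesis forces $Y-Y'\in\mathcal C$. Hence $Y-W'=(Y-Y')+X'$ lies in $\mathcal C$, and
$$\kappa M-|Y|\le|Y-W'|\le\langle\theta',Y-W'\rangle\le A|Y|+D.$$
It follows that $|Y|\ge(A+2)M$. As $Y\in\mathcal C$, we get $\langle\theta,Y\rangle\ge(A+2)M$ for all $\theta\in\Theta$. Also $\langle\theta,X\rangle\ge-A$, because $X$ was in $\mathcal C$ one round earlier. Taking $p=D/M$ shows that before the restart
$$\Psi(\theta)\ge-A+(A+2)D-D\ge D.$$
After the restart $\Psi=D/4$. This proves the claim.

Initially $\min_\Theta\Phi=-D/4$. So $\Phi\ge-(1+\kappa^2A^2)D$ on $\Theta$ during the first $D^2$ rounds. By (a), taking $p=0$ gives $\Psi\ge0$. The lemma follows with $L=1+\kappa^2+\kappa^2A^2$. □

### 4.2 Changing the norm

We use two published results.

*Borell's lemma* [13, Appendix III]. There is an absolute constant $C_0$ such that every nonzero linear functional $\xi$ of a log-concave random vector satisfies $\mathbb E\exp(|\xi|/(C_0\mathbb E|\xi|))\le2$.

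*The Khatri–Šidák inequality* [8, 14]. Under a centered Gaussian measure, a finite intersection of slabs symmetric about the origin has measure at least the product of their measures.

Write $\|\xi\|$ for the $L^2$ norm. Borell's lemma gives absolute constants $C_1,a>0$ such that, for $\xi$ as above,
$$\mathbb Ee^{-\xi}\le\exp(-\mathbb E\xi+C_1\|\xi\|^2)\quad\text{if }\|\xi\|\le1/C_1,\tag3$$
$$\Pr[\xi<0]\ge a^2\quad\text{if }\mathbb E\xi<a\|\xi\|.\tag4$$
For (3), use $e^{-x}\le1-x+x^2e^{|x|}$ and Cauchy–Schwarz. For (4), choose $a$ so that $\mathbb E|\xi|\ge3a\|\xi\|$ always holds. The negative part of $\xi$ then has mean at least $a\|\xi\|$, and Cauchy–Schwarz applies again.

PROOF OF THE UPPER BOUND IN THEOREM 2. Assume $2\le d\le\sqrt T$, and set
$$n=d+1,\qquad \Lambda=d\ln(2T/d^2),\qquad D=\lceil\sqrt{T/\Lambda}\rceil,\qquad \eta=\lambda/D,$$
where $\lambda>0$ is a small absolute constant.

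Append a coordinate equal to $1$ to every outcome, and let $\hat P\in\mathbb R^n$ be the player's extended sum so far. The *witness* of an interval is the extended total of an action with highest value on it. The player can compute it when the interval ends. Every witness is a positive multiple of some $(v,1)$, where $v$ belongs to the closed convex set
$$K=\{v:|v|\le1,\ f(v)\ge g\}.$$

Let $\gamma$ be the Gaussian measure $N(0,I/n)$ on $\mathbb R^n$. The algorithm keeps a convex set $Q$, initially the ball of radius $1/2$ about the origin. Its potential is
$$Z=\int_Qe^{-\eta\langle\theta,\hat P\rangle}\,d\gamma(\theta).$$
We shall only intersect $Q$ with halfspaces $\{\theta:\langle\theta,w\rangle\ge0\}$ for witnesses $w$. Thus $Q$ retains all points of the ball with $\theta_n\ge|(\theta_1,\dots,\theta_d)|$, and always has nonempty interior.

*Epochs.* At the start of an epoch, let $\mu$ be the probability measure on $Q$ obtained by normalizing $e^{-\eta\langle\theta,\hat P\rangle}d\gamma$. It is log-concave. Equip $\mathbb R^n$ with the Euclidean norm $\|v\|_\mu=(\mathbb E_\mu\langle\theta,v\rangle^2)^{1/2}$. Extended outcomes have norm at most $1$ in this norm.

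The linear functional $\mu(v)=\mathbb E_\mu\langle\theta,v\rangle$ is represented in the new inner product by a vector $e$ with $\|e\|_\mu\le1$. During the epoch, run the strategy of Lemma 2 in this space. Take $\mathcal C=\{v:\mu(v)\ge a\|v\|_\mu\}$, let $\Theta$ be the unit ball about $2e/a$, and set $A=1+2/a$. These satisfy the assumptions of the lemma, and $L$ is an absolute constant.

Let $S$ be the player's extended sum within the epoch. As long as all intervals inside the epoch have their witnesses in $\mathcal C$, the lemma gives
$$\mu(S)\ge\tfrac a2(\|S\|_\mu-LD).\tag5$$
End the epoch after the first round in which one of the following holds. If several hold, use the first.

1. An interval inside the epoch has a witness $w\notin\mathcal C$. We then *cut* $Q$ by the halfspace $\langle\theta,w\rangle\ge0$, for one such $w$.
2. $\|S\|_\mu\ge(L+1)D$.
3. The epoch has lasted $D^2$ rounds, or the game is over.

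*An upper bound on $Z$.* In every case, $\xi=\eta\langle\theta,S\rangle$ has $L^2(\mu)$ norm at most $\lambda(L+2)$. Put $\beta=a^2/4$, and take $\lambda$ small enough.

In case 1, Cauchy–Schwarz, (3) and (4) show that the epoch multiplies $Z$ by at most
$$(\mathbb E_\mu e^{-2\xi})^{1/2}(1-a^2)^{1/2}\le e^{-\beta}.$$
In case 2, (3) and (5) bound the factor by $\exp(-\lambda a/2+C_1\lambda^2(L+2)^2)\le1$. In case 3, (3) shows that $\ln Z$ grows by at most $1$. If there are $\nu$ cuts in all, then at the end
$$\ln Z\le T/D^2+1-\beta\nu.\tag6$$

*A lower bound on $Z$.* Let $\Delta$ be the distance from $P/T$ to $K$. The regret is at most $T\Delta$, so we may assume $\Delta>0$. Choose a unit vector $z$ such that $b=\min_{v\in K}\langle z,v\rangle$ satisfies $\langle z,P/T\rangle\le b-\Delta$. Note that $|b|\le1$. Put
$$s=\tfrac1{16}\sqrt{d/T},\qquad \bar\theta=\tfrac18(z,-b)+2se_n.$$
Then $\langle\bar\theta,w\rangle\ge s|w|$ for every witness $w$, and
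$$\langle\bar\theta,\hat P\rangle\le-T\Delta/8+2sT.\tag7$$

Let $U$ be the intersection of the slabs $\{\phi:|\langle\phi,w\rangle|\le s|w|\}$, where $w$ ranges over the $\nu$ cut vectors and the $n$ coordinate vectors. Since $d\le\sqrt T$, we have $|\bar\theta|+s\sqrt n<1/2$. Therefore $\bar\theta+U\subseteq Q$. Translating the integral and pairing $\phi$ with $-\phi$ gives
$$Z\ge\exp\big(-\eta\langle\bar\theta,\hat P\rangle-n|\bar\theta|^2/2\big)\,\gamma(U).\tag8$$

Choose a constant $\tau\ge1$ with $\Pr[|N(0,1)|\le\tau]\ge e^{-\beta}$, and let $\varepsilon=s\sqrt n/\tau\le1$. The set $U/\varepsilon$ is an intersection of $\nu+n$ slabs, each of $\gamma$-measure at least $e^{-\beta}$. The Gaussian density decreases radially, so rescaling and the Khatri–Šidák inequality give
$$\gamma(U)\ge\varepsilon^n\gamma(U/\varepsilon)\ge\varepsilon^ne^{-\beta(\nu+n)}.\tag9$$

Now combine (6)–(9). The terms $\beta\nu$ cancel, and $1/\varepsilon=O(\sqrt T/d)$. We obtain
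$$\eta(T\Delta/8-2sT)\le T/D^2+O(\Lambda).$$
Since $\Lambda=O(\sqrt T)$, it follows that $T\Delta=O(\sqrt{dT}+T/D+D\Lambda)=O(\sqrt{T\Lambda})$. □

## 5. AN EXTENSION TO HIGH PROBABILITY

Azar et al. also ask whether regret $\Omega(T^{3/4})$ can be forced with high probability. They observe that guessing an action avoids regret with probability at least $1/m$. When the dimension may grow, clearing shows that a polynomial dependence on $m$ is correct.

**THEOREM 3.** *There is a constant $c_0>0$ with the following property. For large $T$ and $2\le m\le2^{c_0\sqrt T}$, there are an admissible $f$ and a random input of dimension at most $\sqrt T$ on which every strategy has regret at least $c_0T^{3/4}$ with probability at least $1-2m^{-c_0}$.*

PROOF. Use $f$, bets and clearing as in Section 3. For a small constant $c$, put
$$k=\lfloor\log_2m\rfloor,\qquad r=\lfloor T^{1/4}\rfloor,\qquad \delta=1/r,\qquad n=\lfloor cr^2/k\rfloor.$$
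Taking $c_0$ small enough ensures $n\ge1$. Run $k$ independent games in succession, each with two labels. Action $\sigma\in\{1,2\}^k$ follows label $\sigma_j$ in game $j$. All positions are nonnegative and one is always zero, so $g=0$.

A game has $n$ cycles, each a walk from $0$ to $r$ followed by clearing. Halt the game before its length exceeds $T/k$, its charge exceeds $1/k$, or its sum of squared stakes exceeds $(nr/c)^2$. The total charge is at most $1$, so at most $r^2/4$ coordinates are opened.

The estimates of Section 3 show that the first two limits cut a game short with probability $O(c)$. A stake above $nr/c$ occurs with probability at most $c$. The squares of the smaller stakes have expected sum at most $2(nr)^2/c$. So the third limit also cuts the game short with probability $O(c)$.

By the Paley–Zygmund inequality, an ideal game has at least $nr/2$ tolls with probability at least $1/8$. For small $c$, the actual game does so with probability at least $1/10$. By the Chernoff bound, there are at least $knr/40$ tolls in all, except with probability $e^{-\Omega(k)}$.

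Consider the inner product of the current prices with the player's current sum, minus half the number of tolls so far. This is a martingale. Its increments have size at most $1$ during walks, and vanish in steps 1 and 3 of a bet. At a price change, the player holds between $0$ and $h/u$ units of the newly opened coordinate. So the increment has size at most the stake $h$.

These bounds are predictable, and their squares sum to at most $T+k(nr/c)^2=O(k(nr)^2)$. By the Azuma–Hoeffding inequality, the martingale ends above $-knr/160$ except with probability $e^{-\Omega(k)}$. Outside the two exceptional events, the regret is $\Omega(knr)=\Omega(T^{3/4})$. □

## 6. OPEN QUESTIONS

Lemma 2 uses the fact that when one action fails on an interval, the other succeeds. This is false for comparison with mixtures. For fixed $d\ge2$, our results place $R^{\rm mix}(T,2,d)$ only between $\Omega(\sqrt{T\log T})$ and $O(T^{3/4})$.

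We have not proved a version of Theorem 3 in fixed dimension. There the player can accumulate a large holding in a reused coordinate and gamble on its price. The question in [1] about allowing every set of rounds as an excuse block is also outside the scope of this paper.

## APPENDIX

## A. SCALAR OUTCOMES

**Proposition 1.** *For $2\le m\le 2^T$, $R(T,m,1)=\Theta(\sqrt{T\log m})$.*

PROOF. For the upper bound we use a fractional form of the strategy in [1]. Let $p$ maximize $f$ on $[-1,1]$, and let $P_t$ be the player's sum after $t$ rounds. Run exponential weights to maximize the outcome while $P_t\le pt$, and to minimize it otherwise. Restart it, tuned for $T$ rounds, at every change of mode.

Suppose the last run starts after round $s$. Then $|P_s-ps|\le2$. We treat the case where this run maximizes, as the other is symmetric. Some action has an average $v$ with $f(v)\ge g$ on the last $T-s$ rounds. Hence
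$$ps+(T-s)v-2-\sqrt{2T\ln m}\ \le\ P_T\ \le\ pT+2.$$
So $P_T/T$ is within $O(\sqrt{(\log m)/T})$ of the segment between $v$ and $p$. On this segment $f\ge g$.

For the lower bound, let $k=\lfloor\log_2m\rfloor$ and $f(v)=-\max(v,0)$. Run $k$ successive walks with two labels, each from height zero for $\lfloor T/k\rfloor$ rounds. Action $\sigma\in\{1,2\}^k$ follows label $\sigma_j$ in walk $j$. As in Section 3, $g=0$. The expected number of tolls in a walk equals its expected final height, which is $\Omega(\sqrt{T/k})$. Lemma 1 with $\theta=1$ gives expected regret $\Omega(\sqrt{kT})$. □
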